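# TAPER: Near-Optimal Memory for Reverse Transfer in Gaussian Lifelong Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner shows *reverse transfer* when later tasks improve its models of earlier ones. We determine, up to logarithmic factors, how much memory accurate reverse transfer takes in the Gaussian linear model with a shared library. There are $T$ tasks in $d$ dimensions, $k\ge4$ shared components, $n$ examples per task, and noise level $\sigma$, with $k\ll n\ll d\ll T$ by at least polylogarithmic factors. Suppose every task must end with risk $\varepsilon\ge d^{-10}$, where $\varepsilon$ lies between a large constant times the batch risk $\sigma^2k/n$ and a small constant times $k/n$. With $m=k(1+\sigma^2/\varepsilon)$, the optimal memory of a one-pass learner is
$$\tilde\Theta\big(kT+d^2k^2/n+dkm+d^2km^2/n^2\big)\text{ bits.}$$
In this range, matching batch multi-task learning to a constant factor costs $\tilde\Theta(kT+d^2k)$ bits, although the model has only $kT+dk$ parameters. The lower bound allows unlimited computation. A polynomial-time algorithm, TAPER, attains it.

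## 1. Introduction

An agent that meets tasks one at a time must handle its earliest tasks before it knows what the tasks have in common. If each task brings few examples, its early models will be poor. A batch multi-task learner has no such difficulty, because it can refit every task once the shared structure is known.

Ruvolo & Eaton (2013) proposed that a lifelong learner can get the same benefit cheaply. Their algorithm, ELLA, writes a short code for each task when the task arrives and afterwards improves only a shared library. Old models improve through the library, an effect they called reverse transfer. In their experiments this came close to batch accuracy. Their theory shows that the library approaches the stationary points of an expected loss, but it does not bound the final risk on an old task. The underlying question remains: **what must a learner remember about its past in order to profit from what it learns later?**

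In this paper we answer that question for i.i.d. Gaussian linear tasks with a shared library, when tasks have fewer examples than features and every task must end with small risk. Theorem 1 gives the trade-off between memory and risk, under the parameter ranges in the abstract. Together with two further upper bounds, it yields three findings.

1. **At low noise, batch accuracy costs about as much as the raw early data.** The learner must retain $\Omega(1)$ bits per input coordinate of its first $\tilde\Theta(dk/n)$ tasks. This remains true if the exact library is handed to it after those tasks.
2. **The cost jumps at risk of order $k/n$.** At a suitable constant noise level, lowering the risk by a constant factor can multiply the necessary memory by $\tilde\Omega(n)$.
3. **The cost disappears when tasks are large.** For $2d\le n\le d^2$, batch accuracy needs only $\tilde O(kT+dk)$ bits.

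TAPER stores raw examples at first, then $k$ synthetic examples per task, and finally only a frozen code, as ELLA does. The lower bounds show that the memory used by each stage is necessary up to logarithmic factors.

## 2. Related Work

ELLA takes its task model from Kumar & Daumé III (2012). Reverse transfer is also called backward transfer (Lopez-Paz & Ranzato, 2017). Du et al. (2021) and Tripuraneni et al. (2021) give rates for shared linear representations without a memory limit. The lifelong learners of Balcan et al. (2015), Cao et al. (2022) and Wang et al. (2025) may request more examples when a task is hard, so they do not need reverse transfer. Our library estimator follows the known pattern of a spectral start and alternating updates (Collins et al., 2021; Thekumparampil et al., 2021). We claim no novelty for that pattern.

Knoblauch et al. (2020) and Chen et al. (2022) study the memory needed to avoid forgetting. The latter prove bit lower bounds for specially constructed hypothesis classes, with unlimited examples per task. Xu (2026) gives nearly tight worst-case bounds for protecting old regression losses against a later low-rank update. Those results price the preservation of performance the learner already had. We price its improvement, on a fixed i.i.d. distribution, and the cost can far exceed that of a separate model for every task.

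Quadratic memory bounds are known for a single regression problem, either on worst-case streams (Dagan et al., 2019) or as a trade-off against sample size (Sharan et al., 2019; OpenAI, 2026). Ours persists however many further tasks arrive. Brown et al. (2021) and Feldman et al. (2025) show that some classification problems force memorization of training data. We know of no earlier tight memory bound for reverse transfer.

Our lower bound uses the van Trees method (Gill & Levit, 1995), applied under bit constraints by Barnes et al. (2020), and entropy subadditivity (Carlen & Cordero-Erausquin, 2009). Its main step expresses the data as a function of a noisy copy of the library. This resembles the dominating variables of Feldman et al. (2025).

## 3. Approach

We first define the problem, then present TAPER, and then prove the upper and lower bounds.

Norms are Euclidean or operator norms unless marked $F$. Logarithms are natural, $A^+$ is the pseudoinverse, $I(\cdot\,;\cdot)$ is mutual information, and $\mathsf h$ is differential entropy. The letters $c,C$ denote positive absolute constants. Tildes on $O,\Omega,\Theta$ hide powers of $\log d$.

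### 3.1. The Reverse Transfer Problem

The library $L\in\mathbb R^{d\times k}$ has i.i.d. $N(0,1/d)$ entries. Task $t$ has a code $s_t\sim N(0,I_k/k)$, a parameter $\theta_t=Ls_t$, and data
$$X_t\in\mathbb R^{n\times d},\qquad y_t=X_t\theta_t+\sigma z_t .$$
Here $X_t$ and $z_t$ are standard Gaussian. The library, codes, inputs and noise vectors are independent.

A *learner with $M$ bits* keeps a state in $\{0,1\}^M$ between tasks. Its new state is any measurable function of the old state, $t$, $(X_t,y_t)$, and a free random string $\omega$. It knows all scalar parameters. After task $T$ it computes $\hat\theta_1,\dots,\hat\theta_T$ from its state and $\omega$. Its *risk* is
$$\max_{t\le T}\ \mathbb E\|\hat\theta_t-\theta_t\|^2,$$
the largest expected excess prediction error on any task.

Let $M^*(\varepsilon)$ be the least $M$ that permits risk at most $\varepsilon$. Define
$$m=k(1+\sigma^2/\varepsilon).$$
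This is the order of the number of examples that least squares needs to reach risk $\varepsilon$ when $L$ is known.

### 3.2. Learning the Library

Let $U$ be an orthonormal basis of $\mathrm{col}(L)$. For an orthonormal $Q\in\mathbb R^{d\times k}$, put $\mathrm{dist}(Q)=\|(I-QQ^\top)U\|$. A *trainer* uses two procedures.

**Spectral($\rho$).** Take the first $b(\rho)=\lceil (k+\rho dk/n)\log^3d\rceil$ tasks. Return the top $k$ left singular vectors of the matrix $\Psi$ with columns $X_t^\top y_t/\|y_t\|$.

**Refine($Q,\delta_*$).** Run $\lceil20\log d\rceil$ rounds, each on
$$b=\Big\lceil\Big(k+\frac{dk}{n}\big(1+\sigma^2/\delta_*^2\big)\Big)\log^2d\Big\rceil$$
fresh tasks. Split each task's examples into two halves, the second of size $n_2$, and compute
$$\hat s_t=(X_t^{(1)}Q)^+y_t^{(1)},\qquad r_t=y_t^{(2)}-X_t^{(2)}Q\hat s_t .$$
Accumulate
$$Y=\sum_t\big(Q\hat s_t+X_t^{(2)\top}r_t/n_2\big)\hat s_t^\top .$$
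At the end of the round, replace $Q$ by an orthonormal basis of $\mathrm{col}(Y)$.

### 3.3. Task Records for TAPER

Let $C_0$ be a large constant, and set
$$\bar m=\min\{n,\lceil m\log^2d\rceil\},\qquad \rho=\frac{\bar m}{n},\qquad \delta_2^2=\frac{\varepsilon n}{C_0k},\qquad \delta_3^2=\frac{\varepsilon\rho}{C_0}.$$

> **Algorithm 1: TAPER**
>
> Run one trainer on the odd tasks and another on the even tasks. Each computes, in order,
> $$Q_1=\text{Spectral}(\rho),\quad Q_2=\text{Refine}(\text{Spectral}(1),\delta_2),\quad Q_3=\text{Refine}(Q_2,\delta_3).$$
> For task $t$, consult the trainer that does not see it, and store a record $(H_t,q_t)$:
>
> 1. *Before $Q_1$ is ready:* the first $\bar m$ rows of $(X_t,y_t)$.
> 2. *From then until $Q_2$ is ready:* $(O^\top X_t,O^\top y_t)$, where $O$ is an orthonormal basis of $\mathrm{col}(X_tQ_1)$.
> 3. *Afterwards:* $q_t=(X_tQ_2)^+y_t$, with the shared matrix $H_t=Q_2^\top$.
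>
> Output $\hat\theta_t=Q_3(H_tQ_3)^+q_t$, projected onto the ball of radius $d$.

In stage 3 the output is a common library, $Q_3(Q_2^\top Q_3)^{-1}$, applied to a code that is never revised.

**Computational Complexity:** Apart from four singular value decompositions, each task takes $O(ndk)$ arithmetic operations.

### 3.4. Connection to Coding with Side Information

The early tasks are compressed before the library is known and decoded afterwards. This is coding with side information at the decoder (Wyner & Ziv, 1976).

The idea behind our lower bound is as follows. A decoder that has learned $L$ needs the products $X_tL$, which amount to only $k$ numbers per example. The encoder cannot tell which directions of $X_t$ these will be, so each useful number costs it about $d$ bits. The difficulty is that the labels do carry information about $L$, and the encoder can pool it across tasks. We handle this by splitting off a Gaussian part of $L$ that is exactly independent of the encoder's data, outside a rare event.

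### 3.5. Memory Guarantees

Our results use the following assumptions, for a small absolute constant $c_0$ and large absolute constants $C_0,d_0$.

**A.** $d\ge d_0$, $k\ge4$, and $k\log^2d\le n\le d/\log^4d$.

**B.** $\max\{d^{-10},\,C_0\sigma^2k/n\}\le\varepsilon\le c_0k/n$. This implies $\sigma\le1$ and, with A, $m\le n$. It allows $\sigma=0$.

**C.** $T\ge d\log^4d$.

**Theorem 1:** Under A–C,
$$M^*(\varepsilon)=\tilde\Theta\Big(kT+\frac{d^2k^2}{n}+dkm+\frac{d^2km^2}{n^2}\Big),\tag{1}$$
and TAPER attains this bound.

Proposition 1 is the upper bound. Propositions 2, 3 and 4 give lower bounds that match stages 3, 2 and 1, respectively.

We write *w.o.p.* when the failure probability is at most $d^{-a}$ for as large a constant $a$ as we need. Such events survive polynomial union bounds. If a variable has fourth moment polynomial in $d$, a failure event contributes at most $d^{-20}$ to its second moment. We call such terms negligible. We use four standard facts.

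**F1** (Vershynin, 2012). A standard Gaussian $p\times q$ matrix with $p\ge q$ has all singular values within $\sqrt q+C\sqrt{\log d}$ of $\sqrt p$, w.o.p. By the usual net argument, a centered Gaussian $p\times q$ matrix whose entries have joint covariance $\preceq I$ has norm at most $C(\sqrt p+\sqrt q+\sqrt{\log d})$, w.o.p.

In particular, consider least squares with a standard Gaussian $p\times k$ design, $p\ge\frac k3\log^2d$, and independent $N(0,v)$ noise. W.o.p. over the design, its error is Gaussian with covariance $\preceq(Cv/p)I$.

**F2** (Tropp, 2012). Let independent positive semidefinite $p\times p$ matrices have norms at most $R$, and let their sum have mean $\mu I$. The eigenvalues of the sum lie in $[0.8\mu,1.2\mu]$ except with probability $2pe^{-c\mu/R}$. For $p\le d^2$, they are at most $C(\mu+R\log d)$ w.o.p.

**F3.** If $V$ is centered Gaussian with covariance $\preceq I$, then $\mathbb E\|\mathbb E[V\mid\mathcal V]\|^2\le2I(V;\mathcal V)$ for every random variable $\mathcal V$. This is the Donsker–Varadhan inequality with linear test functions.

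**F4** (Carlen & Cordero-Erausquin, 2009). Let $V$ be standard Gaussian. Let $\Pi$ be a random orthogonal projection, independent of $(V,\mathcal V)$, with $\mathbb E\Pi\preceq\alpha I$. Then $I(\Pi V;\mathcal V\mid\Pi)\le\alpha I(V;\mathcal V)$.

To recall the proof of F4, let $f$ be the density of $V$ given $\mathcal V$ relative to Gaussian measure $\gamma$, and let $f_\tau$ be its Ornstein–Uhlenbeck evolution. Its relative entropy is $\int_0^\infty\!\int\|\nabla f_\tau\|^2/f_\tau\,d\gamma\,d\tau$. By Jensen's inequality, the relative entropy of the projected law is at most the same integral with $\Pi\nabla f_\tau$ in place of $\nabla f_\tau$. Now average over $\Pi$ and $\mathcal V$.

### 3.6. The Upper Bound

Condition on $L$, whose singular values lie in $[0.9,1.1]$ w.o.p. Then $\|\theta_t\|^2\le C\log d$ w.o.p. The next two lemmas need only that $d$ is large, $\sigma\le1$, $k\log^2d\le n\le d^2$ and $k\log^6d\le d$. In each, $S$ is the matrix of the $b$ codes used. By F1, the eigenvalues of $SS^\top$ lie in $[0.9b/k,1.1b/k]$ w.o.p.

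**Lemma 1:** For $k/n\le\rho\le1$, the output $Q$ of Spectral($\rho$) satisfies $\sigma_{\min}(Q^\top U)^2\ge\rho/2$ w.o.p. For $\rho=1$, it also satisfies $\mathrm{dist}(Q)\le1/10$.

**Proof:** Let $\Gamma=U^\top\Psi$, and let $\Xi$ hold the coordinates of $\Psi$ orthogonal to $U$. The labels depend on $X_t$ only through $X_tU$, so $\Xi$ is a standard Gaussian $(d-k)\times b$ matrix. Thus, w.o.p.,
$$\|\Xi^\top\Xi-(d-k)I\|\le\Delta:=C(\sqrt{db}+b).$$

Given $\theta_t$ and $y_t$, column $t$ of $\Psi$ is Gaussian with covariance $\preceq I$ and mean $\beta_t\theta_t$, where $\beta_t=\|y_t\|/(\|\theta_t\|^2+\sigma^2)$. W.o.p. $\beta_t^2\ge cn/\log d$. The mean of $\Gamma$ therefore has $k$th singular value at least $c\sqrt{nb/(k\log d)}$, while its noise has norm at most $C\sqrt b$. Hence
$$\sigma_k(\Gamma)^2\ge\Lambda:=\frac{cnb}{k\log d}.$$
Since $b\ge dk^2\log^3d/n^2$ and $n\ge k\log^2d$, we have $\Delta\le\Lambda/4$.

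The $k$th eigenvalue of $\Psi^\top\Psi=\Gamma^\top\Gamma+\Xi^\top\Xi$ is at least $\Lambda+d-k-\Delta$. So every unit $v$ in its top-$k$ eigenspace has $\|\Gamma v\|^2\ge\Lambda-2\Delta\ge\Lambda/2$, and
$$\frac{\|\Xi v\|^2}{\|\Gamma v\|^2}\le\frac{C(d+b)k\log d}{nb}\le\frac1{200\rho}.$$
The left side is the squared tangent of the angle between $\Psi v$ and $\mathrm{col}(U)$. Both claims follow. ■

**Lemma 2:** If $\mathrm{dist}(Q)\le1/10$ and $d^{-6}\le\delta_*\le1/10$, then w.o.p. the output of Refine($Q,\delta_*$) has $\mathrm{dist}\le\delta_*$.

**Proof:** Consider one round starting at distance $\delta\le1/10$, and put $\nu=(\delta^2+\sigma^2)\log d$. All bounds below hold w.o.p.

By F1, the errors $\hat s_t-Q^\top\theta_t$ are conditionally independent Gaussians with covariance $\preceq(C\nu/n)I$. Their matrix has squared norm at most $C\nu b/n\le Cb/(k\log d)$. With $\hat S=[\hat s_t]$ and $e_t=\theta_t-Q\hat s_t$, it follows that
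$$\sigma_k(LS\hat S^\top)\ge\frac b{2k},\qquad\|\hat S\|^2\le\frac{Cb}k,\qquad\|e_t\|^2\le C\nu,\qquad\|\hat s_t\|^2\le C\log d .$$

Condition on the codes and the first halves. Conditioning further on $r_t$ gives
$$X_t^{(2)\top}r_t/n_2=(1+\eta_t)e_t+(\|r_t\|/n_2)\xi_t .$$
Here the $1+\eta_t$ are independent $\chi^2_{n_2}/n_2$ variables. The $\xi_t$ are conditionally independent centered Gaussians with covariance $\preceq I$. Therefore
$$Y=LS\hat S^\top+\sum_t\eta_te_t\hat s_t^\top+\sum_t\frac{\|r_t\|}{n_2}\xi_t\hat s_t^\top .$$

Each $\eta_t$ is centered, with subexponential norm at most $C/\sqrt n$. Bernstein's inequality, applied to each entry, bounds the squared Frobenius norm of the first sum by $C\nu b\log^3d/n\le C\nu db/(nk)$. Since $\|r_t\|^2/n_2^2\le C\nu/n$, F1 bounds the squared norm of the second sum by $C\nu db/(nk)$ as well.

The term $LS\hat S^\top$ has column space $\mathrm{col}(L)$. So the new squared distance is at most
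$$\frac{C\nu dk}{nb}\le\frac{C(\delta^2+\delta_*^2)}{\log d}\le\tfrac14\max\{\delta^2,\delta_*^2\}.$$
Iterating proves the lemma. ■

**Proposition 1:** Under A–C, TAPER has risk at most $\varepsilon$ and uses the memory in (1).

**Proof:** *Schedule.* Stage 1 lasts $\tilde O(k+dkm/n^2)$ tasks. Since $\sigma^2\le\delta_2^2$, stage 2 lasts $\tilde O(dk/n)$ tasks. Since $\varepsilon\rho\ge\varepsilon m/n\ge\sigma^2k/n$, the matrix $Q_3$ is ready after $O(d\log^3d)\le T$ tasks.

*Memory.* Records in the three stages hold $O(d\bar m)$, $O(dk)$ and $k$ numbers. The trainers hold $\tilde O(d^2k/n)$ numbers. The total is (1).

*Risk.* Given $L$, task $t$ is independent of the matrices $Q_1,Q_2,Q_3$ used for it. Fix these matrices as in Lemmas 1 and 2. Drop the index $t$ and let $e=(I-Q_3Q_3^\top)\theta$, so that $\mathbb E\|e\|^2\le C\delta_3^2$. When $HQ_3$ has rank $k$, the error before the final projection is
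$$\hat\theta-\theta=Q_3(HQ_3)^+\big(He+q-H\theta\big)-e .$$
We bound its second moment in each stage, omitting failure events.

In stage 1, $HQ_3$ is standard Gaussian. Given $\theta$, the vector $He+q-H\theta$ is independent noise of variance $\|e\|^2+\sigma^2$. By F1 the risk is at most $C(\delta_3^2+\sigma^2k/\bar m)$.

In stage 2, write $XQ_1=OR$, so that $\sigma_{\min}(R)\ge\sqrt n/2$. Then
$$HQ_3=RQ_1^\top Q_3+O^\top X(I-Q_1Q_1^\top)Q_3 .$$
We have $\sigma_{\min}(Q_1^\top Q_3)\ge\sqrt{\rho(1-\delta_3^2)/2}-\delta_3\ge\sqrt\rho/2$. The second term is a Gaussian $k\times k$ matrix with covariance $\preceq I$. Since $n\rho=\bar m\ge k\log^2d$, F1 gives $\sigma_{\min}(HQ_3)\ge\sqrt{\bar m}/5$. Also $\|He\|\le\|Xe\|$ and $q-H\theta=\sigma O^\top z$. The risk is therefore at most $C(n\delta_3^2+\sigma^2k)/\bar m$.

In stage 3, $\sigma_{\min}(Q_2^\top Q_3)\ge1/2$, and F1 gives $\mathbb E\|q-H\theta\|^2\le C(\delta_2^2+\sigma^2)k/n$. The risk is at most $C(\delta_3^2+\delta_2^2k/n)$.

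Because $\sigma^2k/\bar m\le\varepsilon/C_0$, each of the three bounds is at most $C\varepsilon/C_0\le\varepsilon/2$. The final projection does not increase the error when $\|\theta\|\le d$, and it makes all failure events negligible.

*Precision.* Stored numbers are polynomially bounded w.o.p. Round them to multiples of $d^{-100}$, and orthonormalize stored bases when they are read. The proofs of both lemmas have slack for this perturbation, and the decoder applies only matrices of polynomial norm. So $O(\log d)$ bits per number suffice. ■

### 3.7. The Lower Bound

Assume A–C, and fix a learner with $M$ bits and risk at most $\varepsilon$. For $b\le T$, let $\mathcal D$ and $S$ be the data and codes of the first $b$ tasks. Let $Z$ consist of $\omega$ and the state after task $b$. The proofs use only the following three properties.

**Lemma 3:**

A. $Z$ is a function of $\mathcal D$ and of randomness independent of $(L,S,\mathcal D)$.

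B. $I(Z;\mathcal D)\le M$.

C. There are estimates $\hat s_t(Z,L)$ with $\mathbb E\|\hat s_t-s_t\|^2\le5\varepsilon$ for $t\le b$.

**Proof:** Parts A and B are immediate. Given $(Z,L)$, the later tasks are independent of $S$. So $\bar\theta_t=\mathbb E[\hat\theta_t\mid Z,L]$ has risk at most $\varepsilon$. Take $\hat s_t=L^+\bar\theta_t$ if $\sigma_{\min}(L)\ge1/2$, which holds w.o.p., and $\hat s_t=0$ otherwise. ■

**Proposition 2:** $M\ge kT/2$.

**Proof:** Take $b=T$. The codes are independent given $L$, so the Gaussian rate–distortion bound gives
$$M\ge\sum_tI(Z;s_t\mid L)\ge\frac{kT}2\log\frac1{5\varepsilon}.\qquad■$$

From now on, $b\le b_*:=\lfloor dk/(n\log^3d)\rfloor$. Note that $b_*\ge k\log d-1$.

Given vectors $a_1,\dots,a_b$ and matrices $W=(W_1,\dots,W_b)$, write
$$W[A]=(W_tAa_t)_{t\le b}.$$
Let $K(W)$ be the covariance of $W[A]$ when $W$ is fixed and $A$ has i.i.d. $N(0,1/d)$ entries.

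Call unit vectors $a_t$ *spread* if $\|\sum_ta_ta_t^\top\|\le Cd/(n\log^3d)$. By F2, independent uniform directions in any dimension between $k/2$ and $k$ are spread w.o.p.

**Lemma 4:** Let the $a_t$ be spread unit vectors. Let the $W_t$ be independent standard Gaussian $n'\times d'$ matrices, with $n'\le n$ and $d/3\le d'\le d$. Then w.o.p.
$$\frac{3d'}{4d}I\preceq K(W)\preceq\frac{5d'}{4d}I .$$

**Proof:** Let $\Gamma$ be the Gram matrix of the $a_t$, each repeated $n'$ times. It has unit diagonal and norm at most $Cd/\log^3d$. We have
$$dK(W)=\sum_{j\le d'}D_j\Gamma D_j,$$
where $D_j$ is the diagonal matrix holding column $j$ of the stacked $W_t$.

Condition on all entries of $W$ being at most $C\sqrt{\log d}$ in magnitude, which holds w.o.p. The summands remain independent. Each has norm at most $Cd/\log^2d$ and mean $vI$ with $0.99\le v\le1$. Apply F2. ■

Both remaining propositions condition on some variables of the model. We write $M'$ for the value of $I(Z;\mathcal D)$ under that conditioning. Lemma 3 implies $\mathbb EM'\le M$.

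**Lemma 5:** Let $W$ be standard Gaussian with $p$ rows in total, and let $(F,\tilde z)$ be independent of $W$. Given $(W,F,\tilde z)$, let $r\in\mathbb R^p$ be centered Gaussian, with a covariance that depends only on $W$ and lies between $\beta I$ and $8\beta I$ for a fixed $\beta>0$. Suppose $Z$ is independent of these variables given $\mathcal D$.

For an event $\mathcal G$ determined by $W$, let $Z'$ equal $Z$ on $\mathcal G$ and a blank symbol elsewhere. Put
$$\mathcal V=(F,\tilde z,W[F],r,Z').$$
Let $W_t^\circ$ be $W_t$ with its rows projected orthogonally to $Fa_t$. Then
$$I(W^\circ;\mathcal V\mid F)\le M'+2p .$$

**Proof:** Given $F$, the matrix $W^\circ$ is independent of $(\tilde z,W[F])$. By the chain rule, revealing $r$ adds at most
$$I(W;r)=\mathsf h(r)-\mathsf h(r\mid W)\le\tfrac p2\log8.$$
Revealing $1_{\mathcal G}$ adds at most $\log2$. Revealing $Z$ then adds at most $M'$. ■

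**Proposition 3:** $M\ge c\,d^2k^2/(n\log^4d)$.

**Proof:** Take $b=b_*$, $k_1=\lfloor k/2\rfloor$ and $p=k_1b$.

*Step 1: isolate $k_1$ rows per task.* Write $L=[A_0,B]$ and $s_t=(a_t,v_t)$, where $B$ has $k_1$ columns and $v_t\in\mathbb R^{k_1}$. Let $J$ be an orthonormal basis of $\mathrm{col}(B)^\perp$, and let $A=J^\top A_0$. Factor $X_tB=O_tR_t$, with $R_t$ square and $[O_t,O_t^\perp]$ orthogonal. Set
$$W_t=O_t^\top X_tJ,\qquad Y_t=(O_t^\perp)^\top X_tJ .$$
Condition on
$$\mathcal P=\big(B,\ (I-JJ^\top)A_0,\ (a_t,z_t,X_tB,Y_t,Y_tAa_t)_{t\le b}\big).$$

Then $W$, $v$ and $A$ are independent, and $W$ and $v$ keep their original laws. The centered matrix $A^\circ=A-\mathbb E[A\mid\mathcal P]$ is $N(0,\Pi/d)$, where $\Pi$ is a projection on matrix space of codimension at most $nb$. Let $R=\mathrm{diag}(R_t)$. The data are a function of $W$ and $W[A^\circ]+Rv$, and $L$ is a function of $A^\circ$.

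With probability at least $1/2$, the value of $\mathcal P$ satisfies all of the following:

- $\frac n2I\preceq RR^\top\preceq2nI$;
- the directions of the $a_t$ are spread, and $\max_t\|a_t\|^2\le C\log d$;
- $\sum_ta_ta_t^\top\succeq\frac b{2k}I$.

Fix such a value. By Lemma 4, the event $\mathcal G=\{K(W)\preceq C\log d\cdot I\}$ holds w.o.p.

*Step 2: hide part of the library.* Realize $A^\circ=F+G$, where $F$ and $G$ are independent $N(0,\Pi/(2d))$ matrices. Then $F-G$ is independent of $A^\circ$.

The covariance of $Rv$ lies between $\frac n{2k}I$ and $\frac{2n}kI$, and $n/k\ge\log^2d$. On $\mathcal G$ we may therefore realize
$$Rv=W[F-G]+r.$$
Here $r$ is, given $W$, an independent Gaussian with covariance between $\frac n{4k}I$ and $\frac{2n}kI$. Off $\mathcal G$, set $r=Rv$. This construction preserves the joint law of $(W,A^\circ,v)$.

On $\mathcal G$ we have $W[A^\circ]+Rv=2W[F]+r$, which does not involve $G$. Define $\mathcal V$ as in Lemma 5, with $\tilde z$ empty. Then $G$ is independent of $(W,\mathcal V)$.

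*Step 3: the decoder must estimate $W[G]$.* Let $\hat v$ be the corresponding part of the estimates in Lemma 3. On $\mathcal G$, it is a function of $(\mathcal V,G)$, and $Rv=W[F]+r-W[G]$. Put $\hat W=\mathbb E[W\mid\mathcal V]$. The conditional mean of $W[G]$ given $(\mathcal V,G)$ is $\hat W[G]$. Since $\mathcal V$ determines $\mathcal G$,
$$\mathbb E\|R(\hat v-v)\|^2\ge\mathbb E\big[1_{\mathcal G}\|W[G]\|^2\big]-\mathbb E\|\hat W[G]\|^2 .\tag{2}$$

We have $\mathrm{rank}\,\Pi\ge(d-k)k/2-nb\ge0.48dk$. Hence
$$\mathbb E\|W[G]\|^2=k_1\sum_t\mathbb E\|Ga_t\|^2\ge k_1\cdot\frac b{2k}\cdot\frac{\mathrm{rank}\,\Pi}{2d}\ge0.12p .$$
So the first term of (2) is at least $p/10$.

The components of the $\hat W_t$ along $Fa_t$ contribute at most $p$ to $\mathbb E\|\hat W\|_F^2$. By F3 and Lemma 5, the other components contribute at most $2(M'+2p)$. Since $Ga_t$ has covariance $\preceq(C\log d/d)I$, the second term of (2) is at most $C(M'+p)\log d/d$.

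Average over the values of $\mathcal P$ fixed in Step 1:
$$10nb\varepsilon\ge\frac p{20}-\frac{C(M+p)\log d}d .$$
The left side is at most $30c_0p$. For small $c_0$ this gives $M\ge cpd/\log d$, which is the claim. ■

Before the last proposition, we show that the state reveals little about the label noise, even to a decoder that knows every task parameter. Split the $d$ coordinates into two blocks with sizes in $[d/3,2d/3]$. Write $X_t=[X_t',W_t]$, and let $L'$ and $A$ be the corresponding row blocks of $L$. Let $z=(z_t)_{t\le b}$ and $N=nb$.

**Lemma 6:** If $\sigma>0$, then $\hat z=\mathbb E[z\mid Z,L,S,X']$ satisfies
$$\mathbb E\|\hat z\|^2\le C\Big(\frac{M+N}d+\sigma^2N\Big).$$

**Proof:** Condition on $(S,X')$. Put $a_t=s_t/\|s_t\|$, $\sigma_t=\sigma/\|s_t\|$, $D=\mathrm{diag}(\sigma_tI_n)$ and $u=X'[L']$. After dividing $y_t$ by $\|s_t\|$, the labels are
$$u+W[A]+Dz .$$
Given $u$, the matrix $L'$ is independent of $(W,A,z,Z)$. Thus $\hat z=\mathbb E[z\mid Z,A,u]$.

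Let $\mathcal H$ be the event that the $a_t$ are spread and $\frac14I\preceq K(X')\preceq I$. It holds w.o.p. by Lemma 4, so we may assume it. The event $\mathcal G=\{K(W)\preceq I\}$ then also holds w.o.p.

*Step 1: use $u$ as a mask.* Let $A^*,z^*$ be independent copies of $A,z$. Since $u\sim N(0,K(X'))$, on $\mathcal G$ we may realize
$$u=\tfrac14\big(W[A^*]+z^*\big)+r.$$
Here $r$ is, given $W$, an independent Gaussian with covariance between $\frac18I$ and $I$. Off $\mathcal G$, set $r=u$.

Put $F=A+\frac14A^*$ and $\tilde z=Dz+\frac14z^*$. On $\mathcal G$ the labels equal $W[F]+\tilde z+r$. Define $\mathcal V$ as in Lemma 5, and set
$$G=A-\mathbb E[A\mid F],\qquad\zeta=z-\mathbb E[z\mid\tilde z].$$
Then $G$, $\zeta$ and $(W,\mathcal V)$ are mutually independent. The entries of $G$ are i.i.d. $N(0,1/(17d))$. The vector $\zeta$ has covariance $\preceq I$, and $\mathbb E\|z-\zeta\|^2\le16n\sum_t\sigma_t^2$.

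*Step 2: identify what the decoder sees.* Let $f_t$ be the component of $Ga_t$ orthogonal to $Fa_t$. Put
$$V=(W_tf_t)_{t\le b},\qquad o=V+D\zeta .$$
The difference $W[G]-V$ is a function of $(\mathcal V,G)$. On $\mathcal G$, subtracting $W[A]+Dz$ from the labels shows that $(Z,A,u)$ is a function of $(\mathcal V,G,o)$. By Jensen's inequality and F3, up to a negligible term,
$$\mathbb E\|\hat z\|^2\le\mathbb E\big\|\mathbb E[z\mid\mathcal V,G,o]\big\|^2\le32n\sum_t\sigma_t^2+4I(\zeta;o\mid\mathcal V,G).$$

*Step 3: bound the information.* We have
$$\begin{aligned}I(\zeta;o\mid\mathcal V,G)&=\mathsf h(o\mid\mathcal V,G)-\mathsf h(V\mid\mathcal V,G)\\&\le\big[\mathsf h(o\mid F,G)-\mathsf h(V\mid F,G)\big]+I(V;\mathcal V\mid F,G).\end{aligned}$$
Given $(F,G)$, both $o$ and $V$ are Gaussian. Since $\mathbb E\|f_t\|^{-2}\le C$, the bracket is at most
$$\frac n2\sum_t\mathbb E\log\Big(1+\frac{\sigma_t^2}{\|f_t\|^2}\Big)\le Cn\sum_t\sigma_t^2 .$$

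For the last term, fix $F$. Given $G$, knowing $V$ is equivalent to knowing the image of $W^\circ$ under the orthogonal projection
$$\Pi_G:(W_t^\circ)_t\mapsto\big(W_t^\circ f_tf_t^\top/\|f_t\|^2\big)_t .$$
Each $f_t$ is isotropic in a space of dimension at least $d/3-1$. As $\Pi_G$ is block diagonal, $\mathbb E\Pi_G\preceq(4/d)I$, whatever the dependence among the $f_t$. By F4 and Lemma 5,
$$I(V;\mathcal V\mid F,G)\le\frac{4(M'+2N)}d.$$

Finally, average over $(S,X')$, using $\mathbb E\sigma_t^2=\sigma^2k/(k-2)\le2\sigma^2$. ■

**Proposition 4:** Suppose $m_0:=\sigma^2k/\varepsilon\ge k$. Then $M\ge c\,dbm_0$ for each of
$$\text{(i)}\ \ b=\lfloor k/2\rfloor,\qquad\qquad\text{(ii)}\ \ b=\Big\lfloor\frac{dkm_0}{n^2\log^3d}\Big\rfloor .$$

**Proof:** In both cases $b\le b_*$, and we may assume $b\ge1$.

In case (i), let $\mathcal U_t\subseteq\mathbb R^k$ be the orthogonal complement of the other $b-1$ codes. In case (ii), let $\mathcal U_t=\mathbb R^k$. Its dimension $k'$ is at least $k/2+1$. Let $w_t$ be the projection of $s_t$ onto $\mathcal U_t$, and let $P_t$ project onto $\mathcal U_t\cap w_t^\perp$. Then $P_ts_t=0$. In case (i), $P_t$ annihilates all $b$ codes. Define
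$$\psi_t=P_t\,\mathbb E\big[L^\top X_t^\top z_t\mid Z,L,S\big].$$

*Step 1: accuracy forces $\psi_t$ to be large.* Fix $L$, the other codes, $s_t-w_t$ and $\|w_t\|$. Then $w_t$ is uniform on a sphere in $\mathcal U_t$. For a fixed vector $v$, the tangent field $P_tv$ on this sphere has divergence $-(k'-1)\langle w_t,v\rangle/\|w_t\|^2$. The log-density of $\mathcal D$ given $(L,S)$ has gradient $L^\top X_t^\top z_t/\sigma$ in $s_t$.

Integrate by parts on the sphere, holding $\mathcal D$ and the learner's randomness fixed, and then take expectations. This gives
$$(k'-1)\,\mathbb E\frac{\langle w_t,\hat s_t\rangle}{\|w_t\|^2}=\frac1\sigma\,\mathbb E\langle\hat s_t-s_t,\psi_t\rangle .$$
Both sides are absolutely integrable, since $\mathbb E\|w_t\|^{-2}=k/(k'-2)\le4$.

We have $\langle w_t,s_t\rangle=\|w_t\|^2$. By Cauchy–Schwarz, the left side is at least $\frac k2(1-\sqrt{20\varepsilon})\ge k/4$. Applying Cauchy–Schwarz to the right side yields
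$$\mathbb E\|\psi_t\|^2\ge\frac{\sigma^2k^2}{80\varepsilon}=\frac{km_0}{80}.\tag{3}$$

*Step 2: small memory forces $\psi_t$ to be small.* The vector $L^\top X_t^\top z_t$ is a sum of two terms, one for each coordinate block. Lemma 6 also holds with the blocks exchanged, so it suffices to treat the first. By Jensen's inequality, its contribution to $\psi_t$ has second moment at most
$$\mathbb E\|P_tL'^\top X_t'^\top\hat z_t\|^2.$$

Use the notation from the proof of Lemma 6, and write $L'=\bar L+L^\circ$ with $\bar L=\mathbb E[L'\mid S,X',u]$.

Given $(S,X')$, the matrix $L^\circ$ is centered, has covariance $\preceq I/d$, and is independent of $\hat z$. Also $\|X_t'\|^2\le2d$ w.o.p. Up to a negligible term,
$$\mathbb E\|L^{\circ\top}X_t'^\top\hat z_t\|^2\le2k\,\mathbb E\|\hat z_t\|^2 .$$

For $\bar L$, Jensen's inequality lets us replace $\hat z_t$ by $z_t$. This gives the bound $\mathbb E\|X_t'\bar LP_t\|_F^2$. On $\mathcal H$,
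$$\bar L=\frac1d\sum_\tau X_\tau'^\top\alpha_\tau a_\tau^\top,\qquad\alpha=K(X')^{-1}u,\qquad\mathrm{Cov}(\alpha\mid S,X')\preceq4I .$$
Hence, again up to a negligible term,
$$\mathbb E\|X_t'\bar LP_t\|_F^2\le\frac4{d^2}\sum_\tau\mathbb E\big[\|X_t'X_\tau'^\top\|_F^2\,\|P_ta_\tau\|^2\big].$$
In case (i) every term vanishes. In case (ii) the term $\tau=t$ vanishes, and each other term has expectation at most $n^2d$. The bound is then $4bn^2/d$.

*Step 3: compare.* Sum over $t$, and use (3) and Lemma 6:
$$\frac{bkm_0}{80}\le Ck\Big(\frac{M+nb}d+\sigma^2nb\Big)+\frac{Cb^2n^2}d ,$$
where the last term is absent in case (i). Divide by $bkm_0$. The terms not containing $M$ become $C$ times
$$\frac n{dm_0}\le\frac1{\log^4d},\qquad\frac{\sigma^2n}{m_0}=\frac{\varepsilon n}k\le c_0,\qquad\frac{bn^2}{dkm_0}\le\frac1{\log^3d}.$$
For small $c_0$ and large $d$, their total is below $1/160$. Therefore $M\ge c\,dbm_0$. ■

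**Proof of Theorem 1:** Proposition 1 gives the upper bound. Propositions 2 and 3 give the first two terms of the lower bound.

If $m_0<k$, then $m<2k$, and the last two terms of (1) are $O(d^2k^2/n)$. Otherwise $m\le2m_0$. Proposition 4(i) then gives the third term, and Proposition 4(ii) gives the fourth. If the integer in (ii) is zero, the fourth term is $\tilde O(dm)$, which the third term covers. ■

## 4. Evaluation

We now compare the bounds with batch learning and with two regimes outside Theorem 1. The comparison is analytic.

### 4.1. Matching Batch Multi-Task Learning

For $\sigma\le1$, no estimator has risk below $c\sigma^2k/n$, even with $L$ and all the data. Indeed, the posterior covariance of $s_t$ is $(kI+L^\top X_t^\top X_tL/\sigma^2)^{-1}$, which is $\succeq\frac{\sigma^2}{3n}I$ w.o.p. So in the range of Theorem 1, $\sigma^2k/n$ is the batch benchmark.

**Corollary 1:** Fix a constant $\kappa\ge C_0$, and assume A and C with $d$ large in terms of $\kappa$. Let $d^{-4}\le\sigma\le\sqrt{c_0/\kappa}$ and $\varepsilon=\kappa\sigma^2k/n$. Then
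$$M^*(\varepsilon)=\tilde\Theta(kT+d^2k).$$
Moreover, for $b=\lfloor dk/(\kappa n\log^3d)\rfloor$, every learner with this risk has $I(Z;\mathcal D)\ge c\,bnd/\kappa$.

**Proof:** Here $m_0=n/\kappa$. Apply Theorem 1, and apply Proposition 4(ii) with $I(Z;\mathcal D)$ in place of $M$. ■

The inputs of the first $b$ tasks have exactly $bnd$ coordinates. So no summary can compress them below a constant number of bits per coordinate and still reach batch accuracy. This covers curvature approximations, generative replay and distilled data sets alike.

The result extends to sparse codes with task groups.

**Corollary 2:** Suppose the library has $g$ independent groups of $k$ columns, and task $t$ uses only group $t\bmod g$. Under the hypotheses of Corollary 1, with $\lfloor T/g\rfloor\ge d\log^4d$, the optimal memory is $\tilde\Theta(kT+d^2gk)$.

**Proof:** For the upper bound, run one copy of TAPER per group. The proof of Proposition 2 is unchanged.

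Take $b$ as in Corollary 1, and form $Z$ after $gb$ tasks. Let $L_j$ and $\mathcal D_j$ be the library and data of group $j$, and let $L_{-j}$ be the rest of the library. The pair $(Z,L_{-j})$ has properties A and C of Lemma 3 for group $j$. Hence
$$\frac{c\,bnd}\kappa\le I(Z;\mathcal D_j\mid L_{-j})\le I(\mathcal D_j;L_j)+I(Z;\mathcal D_j\mid L).$$
The first term on the right is at most $\frac{nb}2\log(1+\sigma^{-2})\le Cnb\log d$. The $\mathcal D_j$ are independent given $L$, so the second terms sum to at most $M$. Summing over $j$ finishes the proof. ■

### 4.2. Coarser Accuracy and Larger Tasks

**Proposition 5:** Let $d$ be large, $\sigma\le1$ and $T\ge d\log^4d$.

A. Under Assumption A, $M^*(C_0k/n)=\tilde O(kT+d^2k/n)$.

B. If $2d\le n\le d^2$, $k\log^6d\le d$ and $\varepsilon\ge\max\{d^{-10},C_0\sigma^2k/n\}$, then $M^*(\varepsilon)=\tilde O(kT+dk)$.

**Proof:** Replace stages 1 and 2 of TAPER by records with $H_t=I$ and $q_t\in\mathbb R^d$. Such a record has risk at most $C\delta_3^2+\mathbb E\|Q_3^\top(q_t-\theta_t)\|^2$. As before, stage 3 has risk at most $C(\delta_3^2+(\delta_2^2+\sigma^2)k/n)$.

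For part A, take $q_t=X_t^\top y_t/n$, $\delta_2^2=1/100$ and $\delta_3^2=k/n$. Then
$$\mathbb E\|Q_3^\top(q_t-\theta_t)\|^2\le\frac{(k+1)\mathbb E\|\theta_t\|^2+k\sigma^2}n\le\frac{Ck}n.$$
Only $\tilde O(dk/n)$ tasks precede $Q_2$.

For part B, take $q_t=X_t^+y_t$, whose error has covariance $\sigma^2I/(n-d-1)$. Set
$$\delta_2^2=\min\Big\{\frac1{100},\frac{\varepsilon n}{C_0k}\Big\},\qquad\delta_3^2=\min\Big\{\frac1{100},\frac\varepsilon{C_0}\Big\}.$$
Only $\tilde O(k)$ tasks precede $Q_2$.

In both parts, Lemmas 1 and 2 apply, and $Q_3$ is ready after $O(d\log^3d)$ tasks. Each task preceding $Q_2$ costs $O(d)$ numbers, including the trainer's storage. ■

*Table 1. Memory needed, under the hypotheses of the cited results.*

| Examples per task | Risk on every task | Bits | Source |
|---|---|---|---|
| $n\ll d$ | $C_0k/n$ | $\tilde O(kT+d^2k/n)$ | Proposition 5A |
| $n\ll d$, no noise | $d^{-10}$ to $c_0k/n$ | $\tilde\Theta(kT+d^2k^2/n)$ | Theorem 1 |
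| $n\ll d$ | constant times batch | $\tilde\Theta(kT+d^2k)$ | Corollary 1 |
| $2d\le n\le d^2$ | constant times batch | $\tilde O(kT+dk)$ | Proposition 5B |

Take $\sigma^2=c_0/C_0$ and $T=\lceil d\log^4d\rceil$. The first and third rows then differ by a constant factor in risk and by a factor $\tilde\Omega(n)$ in memory.

The last row shows that more data can sharply reduce the memory needed. In all four data sets of Ruvolo & Eaton (2013), the average task has at least $2d$ training examples. Our model does not describe those data exactly, but it suggests that their experiments lie in the regime where reverse transfer is cheap.

## 5. Conclusion

For Gaussian linear tasks under Assumptions A–C, we have determined the memory cost of reverse transfer up to logarithmic factors. Frozen codes with an improving library are optimal once the library is roughly known. Before that point, batch accuracy on every task requires about as much memory as the data themselves.

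Several cases remain open. We have no matching lower bound for risks above $c_0k/n$, and we do not locate the transition between $n=d/\log^4d$ and $n=2d$. Risk averaged over tasks is a weaker requirement than ours and may be cheaper. Logistic losses and codes with unknown, overlapping supports are also untreated.
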